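# A short proof of linear convergence for Douglas–Rachford splitting on solvable absolute value equations with ‖A⁻¹‖ ≤ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu and Han introduced exact and inexact Douglas–Rachford splitting methods for the absolute value equation $Ax-|x|=b$. Their main theorem asserts global linear convergence when $\|A^{-1}\|\le1$ and a solution exists. We give a short, self-contained proof for every symmetric positive definite preconditioner and for the original inexactness tolerance. As in the original argument, the error bound constant in that tolerance must be valid at the iterates. We prove that such a constant exists. The iterates converge R-linearly, and their distance to the solution set, in a weighted norm, decreases Q-linearly. In that norm the iterates themselves converge Q-linearly if the method is exact or the solution is unique. An example shows that this last property can fail otherwise.

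*Keywords:* absolute value equation; Douglas–Rachford splitting method; relative error tolerance; error bound; linear convergence.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. This paper concerns the absolute value equation (AVE)

$$e(x):=Ax-|x|-b=0,\tag{1.1}$$

where $|x|$ is taken componentwise. We write $S^*$ for its solution set. AVE (1.1) is closely tied to the linear complementarity problem, and it has exactly one solution when $\|A^{-1}\|<1$ (Mangasarian & Meyer, 2006). When $\|A^{-1}\|=1$ it may have none, or infinitely many. A survey is given by Hladík *et al.* (2026).

Building on He (1999), Chen *et al.* (2023) proposed exact and inexact Douglas–Rachford splitting (DRs) methods for (1.1). Their Theorem 4.8 states that the iterates converge globally and linearly to a solution if $\|A^{-1}\|\le1$ and $S^*\neq\emptyset$. The tolerance of the inexact method contains a constant $\mu$ from the error bound

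$$\operatorname{dist}(x,S^*)\le\mu\|e(x)\|,\tag{1.2}$$

which their proof applies at every iterate. That proof passes to a complementarity problem and a projection equation to obtain a basic inequality. It then imports (1.2) from Zheng & Ng (2014), expands the squared error of an inexact step term by term, and ends with a cluster point argument.

A second route is available for the exact method without preconditioning, which is a Krasnosel'skiĭ–Mann iteration. One can combine the error bound of Robinson (1981) with the theory of averaged operators under error bounds (Bauschke *et al.*, 2015; Liang *et al.*, 2016; Ouyang, 2022). This route also imports the error bound, and it needs further work to cover a general preconditioner and the prescribed tolerance. Related convergence results for other AVE methods, under different hypotheses, appear in Xie *et al.* (2024) and Wang & Xia (2026).

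Our purpose is to prove the whole theorem, including the error bound, using only linear algebra and elementary analysis. The proof has three parts.

(i) The basic inequality is obtained by squaring $\||x|-|y|\|\le\|x-y\|$.

(ii) The error bound follows from one minimization over $\mathbb R^n$.

(iii) A single estimate for *unsquared* distances gives boundedness, convergence and the rate, with no cross terms and no subsequences.

Several ingredients are known. The inequality in (i) is Theorem 2.2 of Chen *et al.* (2023), and our expansion of the exact step follows their Theorem 4.3. The bound in (ii) is a special case of the results of Robinson (1981) and Zheng & Ng (2014). We prove it by a finite-dimensional form of the variational argument of Ekeland (1974) and Ioffe (1979); see also Ioffe (2015, Section 7.4). Comparing an inexact step with the exact one, and following the distance to the solution set, are devices from the analysis of the proximal point method (Rockafellar, 1976; Luque, 1984).

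The meaning of 'linear' needs a comment. Under the hypotheses above we prove R-linear convergence of the iterates and Q-linear decrease of a weighted distance to $S^*$. The last display of the original proof, (4.16) in Chen *et al.* (2023), asserts more: Q-linear convergence of the iterates in the weighted norm. Its derivation uses $\|x^k-x^*\|\le\mu\|e(x^k)\|$ for a fixed solution $x^*$, whereas (1.2) gives this only for a nearest solution. We prove the stronger assertion when the solution is unique or the tolerance is tight enough, which includes the exact method. We also show that it is false in general.

Section 2 proves (i) and (ii). Section 3 states the methods and proves their convergence. Section 4 gives the counterexample, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\operatorname{dist}$ for Euclidean distance. For a symmetric positive definite (SPD) matrix $G$, put $\|x\|_G=(x^{\mathrm T}Gx)^{1/2}$. Its extreme eigenvalues are $\lambda_{\min}(G)$ and $\lambda_{\max}(G)$. The Moore–Penrose inverse of $B$ is $B^\dagger$. A sequence of errors $a_k\ge0$ converges Q-linearly if $a_{k+1}\le qa_k$, and R-linearly if $a_k\le Cq^k$, for some $q\in[0,1)$ and $C\ge 0$.

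## 2. Preliminaries

We need two facts about the residual $e$. If $\|A^{-1}\|\le1$, then $A^{\mathrm T}A-I$ is positive semidefinite. Its square root $H$ satisfies $\|Ah\|^2=\|h\|^2+\|Hh\|^2$ for all $h\in\mathbb R^n$.

**Lemma 2.1.** *Let $\|A^{-1}\|\le1$ and $x^*\in S^*$. The quantity*

$$r(x):=\big(\|e(x)\|^2+\|H(x-x^*)\|^2\big)^{1/2}$$

*does not depend on the choice of $x^*$, and*

$$r(x)^2\le2\langle A(x-x^*),e(x)\rangle\qquad\forall\,x\in\mathbb R^n.\tag{2.1}$$

*Proof.* Since $e(x^*)=0$,

$$\|A(x-x^*)-e(x)\|=\||x|-|x^*|\|\le\|x-x^*\|.$$

Squaring gives (2.1). For $x\in S^*$, (2.1) says that $Hx=Hx^*$. Hence $Hx^*$ is the same for all solutions. □

The second fact holds for every matrix $A$.

**Lemma 2.2.** *Let $S^*\ne\emptyset$. For every bounded set $E\subset\mathbb R^n$ there is a $\mu>0$ such that (1.2) holds on $E$.*

*Proof.* For $z\in\mathbb R^n$ let $D=\operatorname{diag}(\operatorname{sign}(z))$, with $\operatorname{sign}(0)=0$, and let $B=AD-D^2$. For any $w\in\mathbb R^n$ and all small $t>0$, the vectors $z$ and $z+tDw$ have the same signs. Hence

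$$e(z)=B|z|-b,\qquad e(z+tDw)=e(z)+tBw.\tag{2.2}$$

Only finitely many matrices $B$ occur. We can therefore choose $K$ larger than every $\|B^\dagger\|$, and $\varepsilon>0$ such that $\operatorname{dist}(b,\operatorname{range}B)<\varepsilon$ implies $b\in\operatorname{range}B$.

Suppose that $\|e(x)\|<\varepsilon$. Let $z$ minimize the continuous coercive function

$$\varphi(z)=\|z-x\|+K\|e(z)\|.$$

From $\varphi(z)\le\varphi(x)$ we get $\|e(z)\|<\varepsilon$. By (2.2), $b$ lies in the range of $B$, and so does $e(z)$. Take $w=-B^\dagger e(z)$. For small $t>0$ we have $e(z+tDw)=(1-t)e(z)$, and thus

$$\varphi(z+tDw)\le\varphi(z)-t\,(K-\|B^\dagger\|)\,\|e(z)\|.$$

Minimality forces $e(z)=0$. Consequently $\operatorname{dist}(x,S^*)\le\varphi(z)\le\varphi(x)=K\|e(x)\|$.

At the remaining points of $E$ we have $\|e(x)\|\ge\varepsilon$. So $\mu=\max\{K,\ \varepsilon^{-1}\sup_{x\in E}\operatorname{dist}(x,S^*)\}$ works. □

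## 3. The methods and convergence

The hypothesis and the methods in this section are those of Chen *et al.* (2023).

**Assumption 3.1.** $\|A^{-1}\|\le1$ and $S^*\neq\emptyset$.

**Algorithm 3.2** (Exact and inexact DRs methods). Choose $x^0\in\mathbb R^n$, $\gamma\in(0,2)$, $\delta\in(0,1]$, $\mu>0$ and an SPD matrix $G$. If $x^k\in S^*$, put $x^{k+1}=x^k$. Otherwise let

$$\rho_k=\frac{\|e(x^k)\|^2}{e(x^k)^{\mathrm T}G^{-1}e(x^k)},\qquad \bar x^k=x^k-\frac{\gamma\rho_k}{2}A^{-1}G^{-1}e(x^k),\tag{3.1}$$

and take any $x^{k+1}$ such that

$$\|2A(x^{k+1}-\bar x^k)\|\le\frac{(1-\delta)\gamma(2-\gamma)\rho_k}{4\mu\|A^{\mathrm T}G\|+2\gamma\rho_k+\lambda_{\max}(G)}\,\|e(x^k)\|.\tag{3.2}$$

The vector $2A(x^{k+1}-\bar x^k)$ is the subproblem residual $\Theta_k(x^{k+1})$ of Chen *et al.* (2023), and (3.2) is their criterion (4.9)–(4.10). Thus $\delta<1$ gives their inexact Algorithm 4.5, and $\delta=1$ gives their exact Algorithm 4.2.

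Multiplying $G$ by a positive number changes neither $\bar x^k$ nor (3.2). We therefore take $\lambda_{\max}(G)=1$ without loss of generality. Then

$$\|v\|_G\le\|v\|,\qquad \rho_k\ge\lambda_{\min}(G),\qquad \|A^{\mathrm T}G\|=\|GA\|\ge\|G\|/\|A^{-1}\|\ge1.$$

Put $W=A^{\mathrm T}GA$, so that $\|x\|_W=\|Ax\|_G$, and define

$$d_k=\min_{x^*\in S^*}\|x^k-x^*\|_W,\qquad m=\mu\|GA\|,\qquad M=m+\tfrac14,\qquad c=\frac{\gamma(2-\gamma)\lambda_{\min}(G)}{8M^2}.$$

The minimum is attained because $S^*$ is closed. Note that $m\ge\mu$, and that the denominator in (3.2) is at least $4M$.

The convergence analysis rests on the following one-step estimate.

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $x^k\notin S^*$ satisfy (1.2). Then there is an $\eta_k\ge c\,d_k$ such that, for every $x^*\in S^*$,*

$$\|x^{k+1}-x^*\|_W\le\|x^k-x^*\|_W+\Big(1-\delta-\frac{d_k}{\|x^k-x^*\|_W}\Big)\eta_k.\tag{3.3}$$

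*Proof.* Write $e=e(x^k)$ and $r=r(x^k)$. Let $h=x^k-p$, where $p$ is a solution nearest to $x^k$ in the Euclidean norm. Then $\|h\|\le\mu\|e\|$, so $\|GAh\|\le mr$ and

$$\|Ah\|^2=\|h\|^2+\|Hh\|^2\le m^2\|e\|^2+\|Hh\|^2\le\max\{m,1\}^2r^2.$$

Hence

$$d_k^2\le\langle GAh,Ah\rangle\le\max\{m^2,m\}\,r^2\le M^2r^2.$$

It follows that $\eta_k:=\gamma(2-\gamma)\rho_kr/(8M)$ satisfies $\eta_k\ge c\,d_k$.

Now let $x^*\in S^*$ and $R=\|x^k-x^*\|_W$. By (3.1), (2.1) and $\|e\|\le r$,

$$\begin{aligned}\|\bar x^k-x^*\|_W^2&=R^2-\gamma\rho_k\langle A(x^k-x^*),e\rangle+\tfrac14\gamma^2\rho_k\|e\|^2\\&\le R^2-\tfrac14\gamma(2-\gamma)\rho_kr^2\\&=R^2-2\eta_kMr\ \le\ R^2-2\eta_kd_k.\end{aligned}$$

Since $\sqrt{R^2-2a}\le R-a/R$ whenever $0\le 2a\le R^2$, we obtain

$$\|\bar x^k-x^*\|_W\le R-\eta_kd_k/R.$$

On the other hand, (3.2) gives

$$\|x^{k+1}-\bar x^k\|_W\le\|A(x^{k+1}-\bar x^k)\|\le(1-\delta)\eta_k.$$

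Adding the last two inequalities proves (3.3). □

To state the main theorem, fix any solution $x^\circ$ and let

$$E=\{x\in\mathbb R^n:\ \|x-x^\circ\|_W\le\delta^{-1}\|x^0-x^\circ\|_W\}.$$

This set is bounded and does not depend on $\mu$. By Lemma 2.2, there is a $\mu$ for which (1.2) holds on all of $E$.

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $\{x^k\}$ be generated by Algorithm 3.2 from any $x^0\notin S^*$. Suppose that (1.2) holds at every iterate lying in $E$. Then all iterates lie in $E$, they converge to some $\hat x\in S^*$, and for all $k\ge0$,*

$$d_{k+1}\le(1-\delta c)\,d_k,\qquad\|x^k-\hat x\|_W\le(1+\delta^{-1})\,d_k.\tag{3.4}$$

*In particular, $0\le1-\delta c<1$ and $\|x^k-\hat x\|_W\le(1+\delta^{-1})(1-\delta c)^kd_0$.*

*Proof.* Suppose that $x^k\in E$. Apply (3.3) first to a solution attaining $d_k$, and then to an arbitrary $x^*\in S^*$. This gives

$$d_{k+1}\le d_k-\delta\eta_k,\qquad\|x^{k+1}-x^*\|_W\le\|x^k-x^*\|_W+(1-\delta)\eta_k.$$

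If $x^k\in S^*$, both inequalities hold with $\eta_k=0$. The first one yields $d_{k+1}\le(1-\delta c)d_k$. Together they show that

$$V_k:=\delta\|x^k-x^*\|_W+(1-\delta)d_k$$

satisfies $V_{k+1}\le V_k$. Moreover, for every $k$,

$$\delta\|x^k-x^*\|_W\le V_k\le\|x^k-x^*\|_W.$$

Taking $x^*=x^\circ$, we see by induction that every iterate lies in $E$. The inequalities above therefore hold for all $k$. In particular $1-\delta c\ge d_1/d_0\ge0$, and $d_k\to0$.

Next fix $k$, and let $x^*$ attain $d_k$. For $j\ge k$ we have $\delta\|x^j-x^*\|_W\le V_j\le V_k=d_k$, and hence

$$\|x^j-x^k\|_W\le(1+\delta^{-1})\,d_k.$$

Thus $\{x^k\}$ is a Cauchy sequence. Its limit $\hat x$ lies in $S^*$, because $d_k\to0$ and $S^*$ is closed. Letting $j\to\infty$ completes (3.4). □

**Remark 3.5.** Theorem 3.4 contains Theorem 4.8 of Chen *et al.* (2023). They take $\mu$ from an error bound on a ball $\|x\|<\kappa$, leave $\kappa$ unspecified, and use the bound at all iterates. Any such $\mu$ meets our hypothesis. Theorem 3.4 also shows that $\kappa$ can be fixed in advance, since any ball containing $E$ will do. For the exact method $\mu$ does not enter the iteration, so Assumption 3.1 alone suffices.

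The estimate (3.3) also gives Q-linear convergence of the iterates in two cases.

**Corollary 3.6.** *In the setting of Theorem 3.4, suppose that the solution is unique or that $\delta>(\sqrt5-1)/2$. Then $\|x^k-\hat x\|_W$ converges to zero Q-linearly.*

*Proof.* In the first case $\|x^k-\hat x\|_W=d_k$. In the second case $\beta:=\delta/(1+\delta)$ exceeds $1-\delta$, and $d_k\ge\beta\|x^k-\hat x\|_W$ by (3.4). If $x^k\in S^*$, then $x^{k+1}=x^k=\hat x$. Otherwise (3.3) with $x^*=\hat x$ gives

$$\|x^{k+1}-\hat x\|_W\le\big(1-(\beta+\delta-1)\beta c\big)\|x^k-\hat x\|_W.\qquad\square$$

## 4. An example without Q-linear convergence

This section is not needed for the proof above. It shows that the extra hypothesis in Corollary 3.6 cannot simply be dropped, even when (1.2) holds on all of $\mathbb R^n$.

**Example 4.1.** Let $n\ge3$, and let $A$ be the cyclic shift $(Ax)_i=x_{i+1}$, with indices modulo $n$. Take $b=0$, $G=I$, $\gamma=1$ and $\delta=1/20$. Then $\|A^{-1}\|=1$, $W=I$ and $\rho_k=1$. The solution set is $S^*=\{tu:t\ge0\}$, where $u=n^{-1/2}(1,\dots,1)^{\mathrm T}$.

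*The error bound.* The kernel of $A-I$ is spanned by $u$, and its smallest nonzero singular value is $\sigma=2\sin(\pi/n)$. Since

$$\|(A-I)|x|\|=\||Ax|-|x|\|\le\|Ax-|x|\|=\|e(x)\|,$$

we have $\operatorname{dist}(|x|,S^*)\le\|e(x)\|/\sigma$. As $A$ is an isometry fixing $S^*$,

$$\operatorname{dist}(x,S^*)=\operatorname{dist}(Ax,S^*)\le\|e(x)\|+\operatorname{dist}(|x|,S^*).$$

So (1.2) holds everywhere with $\mu=1+1/\sigma$. The factor multiplying $\|e(x^k)\|$ in (3.2) is then $0.95\,\sigma/(4+7\sigma)$.

*The iterates.* Let $P\perp u$ be the invariant plane on which $A$ is a rotation through $2\pi/n$, and put $g=1-\cos(\pi/n)$. Suppose that $x^k=t_ku+z^k\ge0$, with $z^k\in P$ and $s_k:=\|z^k\|>0$. Then $\|e(x^k)\|=\sigma s_k$ and

$$\bar x^k=\tfrac12(x^k+A^{-1}x^k)=t_ku+\bar z^k,\qquad\bar z^k\in P,\qquad\|\bar z^k\|=(1-g)s_k.$$

Let $\epsilon_k=-1$ if $k$ is a power of $2$, and $\epsilon_k=1$ otherwise. Define

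$$x^{k+1}=\bar x^k+gs_k\Big(\frac{\epsilon_k}{2}\,u+\frac34\,\frac{\bar z^k}{\|\bar z^k\|}\Big).$$

Then

$$\frac{\|2A(x^{k+1}-\bar x^k)\|}{\|e(x^k)\|}=\frac{\sqrt{13}\,g}{2\sigma}.$$

As $n\to\infty$ we have $\sigma\to0$ and $g/\sigma^2\to1/8$. Since $\sqrt{13}/16<0.95/4$, criterion (3.2) holds for all large $n$. Fix such an $n$. The recursion becomes

$$s_{k+1}=(1-g/4)s_k,\qquad t_{k+1}=t_k+2\epsilon_k(s_k-s_{k+1}).$$

Start from $s_0=1$ and $t_0=2+\sqrt n$. Then $t_k\ge\sqrt n$ and $s_k\le1$, so all iterates are indeed non-negative. They converge to $\hat x=\hat tu$, where $\hat t=\lim t_k$.

*The rate.* Write $s_k=(1+\theta)s_{k+1}$, where $\theta=g/(4-g)\in(0,1)$. If $k$ is a power of $2$, the next negative sign occurs at index $2k$. Hence

$$|\hat t-t_{k+1}-2s_{k+1}|\le4s_{2k},\qquad\hat t-t_k=\hat t-t_{k+1}-2\theta s_{k+1}.$$

Since $s_{2k}/s_{k+1}\to0$, along the powers of $2$ we obtain

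$$\frac{\|x^{k+1}-\hat x\|^2}{\|x^k-\hat x\|^2}\longrightarrow\frac{5}{4(1-\theta)^2+(1+\theta)^2}=\frac{5}{5-6\theta+5\theta^2}>1.$$

The distance to the limit therefore increases infinitely often. Inequalities (4.11) and (4.16) of Chen *et al.* (2023) both fail for this sequence, although it converges R-linearly by Theorem 3.4.

## 5. Conclusions

For a solvable AVE with $\|A^{-1}\|\le1$, the convergence of the exact and inexact DRs methods reduces to the one-step estimate (3.3), provided that the constant $\mu$ in the tolerance is valid at the iterates. Lemma 2.2 and the set $E$ show that such a constant can be fixed before the iteration starts. The argument needs no complementarity reformulation and no external error bound theorem. It covers non-unique solutions and gives an explicit R-linear rate, which by Example 4.1 cannot in general be upgraded to Q-linear convergence of the iterates in the norm $\|\cdot\|_W$.
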